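# A Short Proof of the Meta-Optimality of Hopfield/Grossberg Dynamics for Negative Semi-definite Connections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mjolsness and Miranker compared relaxation networks by their slowest time constant, subject to a speed limit on subcircuits of one or two neurons. Their main theorem says that, for bounded negative semi-definite connection matrices and bounded gain, Hopfield/Grossberg dynamics is within a factor of two of the best dynamics derived from a kinetic energy that is a sum over neurons. We prove this by (1) evaluating an arbitrary competitor on two scalar connection matrices and (2) symmetrizing the Hopfield/Grossberg Jacobian. The argument also gives the exact optimum, which the same dynamics attains at twice the speed.

Time constants are measured by eigenvalues, as in the original definition, or by a coordinate-independent operator 2-norm. They may be taken at all fixed points or, in the neurons' input variables, at all states. The original statement identifies them with Euclidean matrix norms. We show by example that it is false if that identification is taken literally.

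## 1 INTRODUCTION

An analog neural network can minimize an objective function $E$ by following a differential equation along which $E$ decreases [Hop84, Gro88]. Many equations serve for the same $E$, so one would like a principle for choosing among them. Mjolsness and Miranker [MM91, MM98] derive the equation from a Lagrangian containing a cost of movement $K$, and then optimize $K$ over a class of networks. Theorem 1 of [MM98] places the Hopfield/Grossberg choice within a factor of two of the optimum. Its derivation, the only one we know, passes through eight auxiliary optimization problems and several singular value inequalities.

Here we replace that derivation by two short computations, and we use no lemma of [MM98]. Both computations have antecedents. Testing a competitor on diagonal connection matrices is the idea of equations (78)–(84) of [MM98], whose preprint numbering we follow. Symmetrizing a product of two symmetric matrices is standard linear algebra, and is applied to Hopfield networks in [CGD+23, Lemma 17]. The metric in which the symmetry appears is that of the gradient formulations [HCTM20, vdS26], and is implicit in equation (120) of [MM98]. The resulting matrix inequality is an instance of relative smoothness and relative strong convexity [LFN18]. Our contribution is to observe that these two elementary bounds coincide, so that none of the auxiliary problems is needed.

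### 1.1 Time Constants and Norms

The statement in [MM98] needs one clarification. Time constants are defined there by eigenvalues of a Jacobian, in the text before (54) and the first line of (60). The largest eigenvalue modulus is then written $\|\cdot\|_2$, and the invariance part of the theorem rests on its being unchanged by similarity. For a nonsymmetric matrix the spectral radius has this property and the Euclidean operator norm does not.

We therefore prove the theorem for the spectral radius. The same proof covers the Euclidean norm in the coordinates (120) of [MM98]. It also covers both ranges of states used in that paper: all possible fixed points, and all states in the input variables as in its problem (69). Section 3.4 shows that the clarification cannot be avoided.

### 1.2 Outline

Section 2 states the meta-optimization problem. Sections 3.1 and 3.2 contain the whole proof of optimality. Section 3.3 checks invariance and assembles Theorem 1. Section 3.4, on which the proof does not depend, treats the literal readings of the original statement. Section 4 concludes.

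## 2 LAGRANGIANS AND THEIR TIME CONSTANTS

### 2.1 Greedy Dynamics

Each of $N$ neurons has an input $u_i\in\mathbb R$ and an output $v_i=g(u_i)$. The transfer function satisfies $g'>0$ and $g_0=\sup g'<\infty$. We take $g$ to be $C^3$, so that the kinetic energy (10) below is $C^2$. The potential $\phi$ is defined by $\phi'=g^{-1}$, whence $\phi''(v_i)=1/g'(u_i)$. Put $G=\mathrm{diag}(g'(u_i))$.

The objective and the Lagrangian are

$$
E[\mathbf v]=-\frac12\sum_{ij}T_{ij}v_iv_j-\sum_ih_iv_i+\sum_i\phi(v_i),\qquad
L=\sum_iK[\dot v_i,v_i]+\sum_iE_{,i}\,\dot v_i ,\tag{1}
$$

where a comma denotes a partial derivative. The input $\mathbf h$ is arbitrary, and $T$ ranges over

$$
\mathcal T=\{T \text{ symmetric}: -t_{\max}I\preceq T\preceq0\}.\tag{2}
$$

Greedy variation of $L$ means setting $\partial L/\partial\dot v_i=0$. As in [MM98], we consider those $K$ for which $K_{,\dot v}[\cdot,v]$ has an inverse $\tilde K[\cdot,v]$, with $\tilde K$ differentiable. The equations of motion are then

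$$
\dot v_i=\tilde K[w_i,v_i],\qquad \mathbf w=-\nabla E=T\mathbf v+\mathbf h-\mathbf u .\tag{3}
$$

By the chain rule their linearization is $\Delta\dot v_i=\tilde K[w_i,v_i]+\sum_jA_{ij}\Delta v_j$, where

$$
A=\mathrm{diag}\big(\tilde K_{,w}[w_i,v_i]\big)\,(T-G^{-1})+\mathrm{diag}\big(\tilde K_{,v}[w_i,v_i]\big).\tag{4}
$$

We will require $\tilde K[0,v]=0$, so fixed points are the states with $\mathbf w=0$. For every $T$, any $\mathbf v$ becomes a fixed point on choosing $\mathbf h=\mathbf u-T\mathbf v$. There the last term of (4) vanishes, leaving

$$
A(\mathbf v,T)=\mathrm{diag}\big(m(v_i)\big)\,(T-G^{-1}),\qquad m(v)=\tilde K_{,w}[0,v].\tag{5}
$$

### 2.2 The Meta-Optimization Problem

Let $\|B\|$ have either of the following meanings, the same one throughout:

$$
\|B\|=\max_i|\lambda_i(B)|\qquad\text{or}\qquad \|B\|=\|G^{-1/2}BG^{1/2}\|_2 .\tag{6}
$$

The second is the operator norm for the squared length $\sum_i\phi''(v_i)\Delta v_i^2$. Equivalently, it is the Euclidean norm in the coordinates $\int^{v_i}\sqrt{\phi''}$. For a principal submatrix we use the corresponding block of $G$. We set $\|A^{-1}\|^{-1}=0$ if $A$ is singular.

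Given $\tau_{\rm fast}>0$, the problem is:

$$
\begin{aligned}
&\text{Maximize}\quad \mathcal M_\tau(K)=\inf_{\mathbf v}\inf_{T\in\mathcal T}\|A^{-1}(\mathbf v,T)\|^{-1}\quad\text{w.r.t. }K,\text{ subject to}\\
&\quad\text{(a)}\ \ \|\hat A\|\le1/\tau_{\rm fast}\ \text{ for all }\mathbf v,\text{ all }T\in\mathcal T,\text{ and all }1\times1\text{ and }2\times2\text{ principal submatrices }\hat A\text{ of }A,\\
&\quad\text{(b)}\ \ K\text{ is }C^2,\qquad\text{(c)}\ \ \tilde K[0,v]=0,\qquad\text{(d)}\ \ \tilde K_{,w}\ge0 .
\end{aligned}\tag{7}
$$

The sign in (d) is that of equations (51) and (69) of [MM98]. It is misprinted in (116) there.

The *all-states version* of (7), which is problem (69) of [MM98], linearizes in the input variables and does not require $\mathbf w=0$. Write $\dot u_i=\hat K[w_i,u_i]$, where $\hat K[w,u]=\tilde K[w,g(u)]/g'(u)$. The Jacobian is

$$
A^u=\mathrm{diag}\big(\hat K_{,w}[w_i,u_i]\big)\,(TG-I)+\mathrm{diag}\big(\hat K_{,u}[w_i,u_i]\big).\tag{8}
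$$

In this version $A$ is replaced by $GA^uG^{-1}$, which is the same linear map expressed in $\Delta\mathbf v=G\,\Delta\mathbf u$, and $\mathbf w$ varies freely along with $\mathbf v$ and $T$. At $\mathbf w=0$ this matrix equals (5).

## 3 SOLUTION OF THE META-OPTIMIZATION PROBLEM

Throughout, put $\tau_*=\tau_{\rm fast}(1+t_{\max}g_0)$.

### 3.1 Upper Bound

Let $K$ satisfy the constraints. Give all neurons the same input $u$ and output $v=g(u)$, and take $T=-sI$ with $0\le s\le t_{\max}$. Then (5) is a scalar matrix:

$$
A=-\mu\,\big(1+s\,g'(u)\big)\,I,\qquad \mu=m(v)/g'(u)\ge0 .
$$

The choice $s=0$ gives $\mathcal M_\tau(K)\le\mu$. The choice $s=t_{\max}$, with constraint (a), gives $\mu\,(1+t_{\max}g'(u))\le1/\tau_{\rm fast}$. Combining the two and letting $g'(u)$ approach $g_0$, we obtain

$$
\mathcal M_\tau(K)\le1/\tau_* .\tag{9}
$$

Only fixed points were used, so (9) holds for both versions of the problem.

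### 3.2 Lower Bound

For $\tau\ge\tau_*$ consider

$$
K_\tau[\dot v,v]=\frac\tau2\,\phi''(v)\,\dot v^2 .\tag{10}
$$

Here $\tilde K[w,v]=w/(\tau\phi''(v))$, so (b)–(d) hold. Also $\hat K[w,u]=w/\tau$, so the dynamics is the Hopfield/Grossberg system $\tau\dot{\mathbf u}=T\mathbf v+\mathbf h-\mathbf u$. By (5) or (8), in both versions of the problem $A=-(I-GT)/\tau$. Hence

$$
-\tau\,G^{-1/2}AG^{1/2}=I-G^{1/2}TG^{1/2}.\tag{11}
$$

The right side is symmetric, and its eigenvalues lie in $[1,\,1+t_{\max}g_0]$ because

$$
0\preceq-G^{1/2}TG^{1/2}\preceq t_{\max}G\preceq t_{\max}g_0I .
$$

The same bounds hold for its principal submatrices, since a quadratic form inequality survives restriction to a subspace. Conjugation by a diagonal matrix commutes with taking such submatrices. So for either meaning in (6),

$$
\|\hat A\|\le\frac{1+t_{\max}g_0}{\tau}\le\frac1{\tau_{\rm fast}},\qquad \|A^{-1}\|^{-1}\ge\frac1\tau ,
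$$

and the last inequality is an equality at $T=0$. Thus $K_\tau$ satisfies all the constraints, and

$$
\mathcal M_\tau(K_\tau)=1/\tau .\tag{12}
$$

### 3.3 Invariance and the Main Theorem

Let $x_i=f_i(v_i)$, where each $f_i$ is increasing and differentiable, with a differentiable inverse. Then $J=\mathrm{diag}(f_i'(v_i))$ has positive diagonal.

At a fixed point, infinitesimal perturbations are related by $\Delta\mathbf x=J\Delta\mathbf v$ with $J$ constant in time. So $A$ becomes $JAJ^{-1}$, and each $\hat A$ is conjugated by the corresponding block of $J$. This preserves eigenvalues. The squared length $\Delta\mathbf v^\top G^{-1}\Delta\mathbf v$ becomes $\Delta\mathbf x^\top(JGJ)^{-1}\Delta\mathbf x$, so $G$ becomes $JGJ$ and the matrix $G^{-1/2}AG^{1/2}$ is unchanged. Hence $\mathcal M_\tau$ and (a) are invariant.

The kinetic energy of neuron $i$ becomes $K[\dot x/f_i'(v),v]$. Its function $\tilde K$ therefore becomes $f_i'(v)\,\tilde K[f_i'(v)w,v]$, which preserves (c) and (d). The smoothness condition (b) is preserved when the $f_i$ are $C^3$. For rougher $f_i$ it must be understood as a condition in the variable $v$.

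Together with (9) and (12), this proves the following.

**Theorem 1.** *Let $g$ be $C^3$ with $g'>0$ and $g_0=\sup g'<\infty$, let $T$ range over the class (2), and let $\|\cdot\|$ have either meaning in (6). The greedy dynamics of the Lagrangian (1) has the linearization (4). In problem (7), and equally in its all-states version:*

1. *The maximum of $\mathcal M_\tau$ is $1/\tau_*=1/\big(\tau_{\rm fast}(1+t_{\max}g_0)\big)$, and $K_{\tau_*}$ attains it.*

2. *The kinetic energy*
$$
K[\dot v,v]=\frac{\tau_H}{2}\,\phi''(v)\,\dot v^2,\qquad \tau_H=2\tau_{\rm fast}(1+t_{\max}g_0),
$$
*satisfies the constraints and attains exactly half the maximum. In particular it is within a factor of two of optimal.*

*Moreover, the objective and constraints (a), (c), (d) of problem (7) are invariant under increasing, differentiable, coordinatewise reparameterizations with differentiable inverses. So is (b) when the reparameterizations are $C^3$.*

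### 3.4 Notes on the Solution

**Unequal neurons.** Let $g$ and $K$ depend on $i$, and put $g_0=\max_i\sup g_i'$. The matrices of section 3.1 are then diagonal, and the argument applies to each diagonal entry. Section 3.2 is unchanged, so Theorem 1 still holds.

**The Euclidean norm in the output variables.** Suppose that $\|\cdot\|$ in (7) is the unweighted norm $\|\cdot\|_2$. Bound (9) remains valid, because its proof uses scalar matrices. The factor of two, however, fails for $K_{\tau_H}$.

Take $N=2$, $g=\tanh$, $t_{\max}=1+r^2$ with $r>0$, and $u_1=0$. As $u_2\to\infty$,

$$
T=-\begin{pmatrix}1&r\\ r&r^2\end{pmatrix}\quad\text{gives}\quad I-GT\to\begin{pmatrix}2&r\\0&1\end{pmatrix}.
$$

The inverse of the limit has an entry $-r/2$, so $\mathcal M_\tau(K_{\tau_H})\le2/(r\tau_H)$.

Now compare the kinetic energy $K_E=\tau_{\rm fast}\big(t_{\max}+\phi''(v)\big)\dot v^2$, for any $N$ and any $g$ as in Theorem 1. Put $P=t_{\max}I+T$, so that $\|P\|_2\le t_{\max}$. Equation (5) gives $A=-B/(2\tau_{\rm fast})$, where

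$$
B=I-(t_{\max}I+G^{-1})^{-1}P,\qquad B^{-1}=I+(G^{-1}-T)^{-1}P .
$$

Hence $\|B\|_2\le2$ and $\|B^{-1}\|_2\le1+g_0t_{\max}$. So $K_E$ satisfies the constraints and $\mathcal M_\tau(K_E)\ge1/\tau_H$.

By (9), $K_E$ is always within a factor of two of the Euclidean optimum. In the example, $K_{\tau_H}$ misses that optimum by a factor of at least $r/2$, which is unbounded. Comparison with (12) also shows that the Euclidean objective is not invariant.

**The Euclidean norm in the input variables.** The factor of two also fails if one uses $\|\cdot\|_2$ with $A^u$, whether at fixed points or at all states. Take $N=2$, $g=\tanh$, $\tau_{\rm fast}=1$, and $t=t_{\max}$ small and positive. Put

$$
\psi(u)=u-\tfrac t2\,g(u),\qquad \epsilon=\tfrac12(t+t^2),\qquad \hat K[w,u]=\frac{\psi(u+w)-\psi(u)}{1+\epsilon}.
$$

As a function of $w$, $\hat K$ is a smooth bijection of $\mathbb R$ with positive derivative, and it vanishes at $0$. It therefore comes from a $K$ satisfying (b)–(d). By (8),

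$$
-(1+\epsilon)A^u=I-\big(T+\tfrac t2I\big)G+\tfrac t2\,\mathrm{diag}\big(g'(u_i+w_i)\big)\,TG ,
$$

which is within $\epsilon$ of $I$ in norm. So (a) holds, and $\mathcal M_\tau(K)\ge(1-\epsilon)/(1+\epsilon)=1-t+O(t^2)$.

For $K_{\tau_H}$ we have $-\tau_HA^u=I-TG$. Take $T=-\frac t4\begin{pmatrix}1&\sqrt3\\ \sqrt3&3\end{pmatrix}$ and let $G\to\mathrm{diag}(1,0)$. In the limit, $I-TG$ maps the unit vector $(1,-\sqrt3)/2$ to a vector of squared length $1-t/4+t^2/16$. Since $\tau_H=2(1+t)$,

$$
2\,\mathcal M_\tau(K_{\tau_H})\le1-\tfrac98t+O(t^2),
$$

which is less than $\mathcal M_\tau(K)$ for small $t$.

The step of [MM98] that fails for singular values is equation (95). It applies an inequality for symmetric positive semi-definite matrices to a product that need not be symmetric.

**Output variables away from fixed points.** One cannot impose (a) on the matrix (4) at all states. With $g=\tanh$, $T=0$ and $\mathbf h=0$, the kinetic energy $K_{\tau_H}$ gives $A_{ii}=(2v_i\,\mathrm{artanh}\,v_i-1)/\tau_H$, which is unbounded. This is why the all-states version is posed in the input variables, as it is in the derivation of [MM98].

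## 4 Discussion and Conclusions

For bounded negative semi-definite connections, the meta-optimality of Hopfield/Grossberg dynamics comes down to two facts. First, a neuron's kinetic energy does not depend on its self-connection, so at maximal gain its relaxation rate varies by the factor $1+t_{\max}g_0$ whatever $K$ is. Second, under Hopfield/Grossberg dynamics the rates of the entire network spread by no more than this factor. The factor of two in [MM98] comes from bounding $2\times2$ submatrices by their entries, and it disappears when the symmetric form (11) is used. Like the original theorem, ours does not address indefinite connection matrices.
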